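# The Gaussian spike is the hardest principal component to learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the leading principal component can be learned from $n$ samples whose coordinates depend on each other arbitrarily. Suppose that $|x|\le R$, that the two largest eigenvalues of $\mathbf E[xx^*]$ are $\lambda_2+\Delta$ and $\lambda_2$, and that the one-dimensional marginals have a bounded moment of order $2+\delta$. When $R^2$ and $n$ grow proportionally, the best squared overlap that can be guaranteed tends to
$$\frac{(n\Delta^2-R^2\lambda_2)_+}{n\Delta^2+R^2\Delta}.$$
This is the classical formula for the Gaussian spiked model, which is therefore least favourable. Ordinary PCA does not attain it, and can need four times as many samples to find any signal. We attain it, to any fixed accuracy, in polynomial time. The estimator reweights the samples, using non-symmetric products of independent empirical covariance matrices.

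## 1. Introduction

There are two theories of principal component analysis. Random matrix theory gives exact answers, mostly for data built from independent entries. Learning theory allows any dependence between coordinates, as kernel features and learned representations require, but its guarantees hold only up to constants or logarithms.

These constants matter. In high dimension PCA has a phase transition, so a constant factor in the sample size can separate a useful estimate from a useless one. Can dependence between coordinates move the transition? We show that *dependence and heavy tails can defeat the usual algorithm, but as soon as the marginals have more than two moments, they cannot make the problem harder than the Gaussian spiked model with the same radius and eigengap.*

**Sharp and distribution-free results for PCA: overview and related work.** Consider $n$ samples from $\mathcal N(0,I_d+\beta vv^*)$ with $d/n\to\gamma$. The top sample eigenvalue leaves the bulk exactly when $\beta>\sqrt\gamma$ (Baik, Ben Arous and Péché, 2005; Baik and Silverstein, 2006). The squared overlap between $v$ and the top sample eigenvector converges in probability to
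$$\rho(\beta,\gamma)=\frac{(\beta^2-\gamma)_+}{\beta^2+\gamma\beta}\tag{1}$$
(Paul, 2007; Benaych-Georges and Nadakuditi, 2011). The same holds for linear images of independent light-tailed entries (Bloemendal et al., 2016).

For the spiked Wigner model, Perry et al. (2018) showed that the Gaussian is the hardest among smooth i.i.d. noise laws of given variance. Ding, Hopkins and Steurer (2020) reached the Gaussian threshold for weak recovery with independent heavy-tailed entries. These two results are the closest to ours, and both rely on independence of the entries. Recent work on sparse or inhomogeneous noise also concerns specific ensembles (Dumitriu, Flynn and Wang, 2026; Ferreira and Metz, 2026).

Some sharp results do allow dependence. Chafaï and Tikhomirov (2018) locate the spectral edges for isotropic vectors, under tail conditions on projections of every rank. Bandeira et al. (2024) obtain the transition for correlated Gaussian noise that is isotropic and intrinsically free. The universality principle of Brailovskaya and van Handel (2024) transfers such statements to sums of small independent matrices, whereas our summands $xx^*/n$ have norm of order one.

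On the distribution-free side, eigenvector bounds for bounded data were given by Zwald and Blanchard (2005) and Jain et al. (2016). Under moment conditions on the marginals, covariance estimation yields bounds with no logarithmic loss (Tikhomirov, 2018; Abdalla and Zhivotovskiy, 2024; Oliveira and Rico, 2024). These bounds do not locate the transition. To our knowledge, neither the threshold nor the optimal overlap was known for a class such as the following.

**Definition 1.** Fix $\beta,\gamma>0$, $\delta\in(0,2]$ and $L\ge1$. The class $\mathcal P_n$ consists of the laws of all random vectors $x$, in any finite dimension, such that, with $\Sigma=\mathbf E[xx^*]$:

- (a) $\lambda_2(\Sigma)\le1$ and $\lambda_1(\Sigma)\ge1+\beta$;
- (b) $\mathbf E[|x|^2xx^*]\preceq\gamma n\,\Sigma$;
- (c) $|x|^2\le Ln$ almost surely, and $\mathbf E|\langle x,u\rangle|^{2+\delta}\le L$ for every unit vector $u$.

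Condition (b) holds whenever $|x|^2\le\gamma n$. The parameters of the abstract correspond, after rescaling, to $\beta=\Delta/\lambda_2$ and $\gamma=R^2/(n\lambda_2)$.

**Contributions.** We prove a general theorem that turns a matrix inequality on the second and fourth moments of $x$ into an overlap guarantee for a reweighted PCA. We deduce that the minimax overlap over $\mathcal P_n$ converges to (1). In particular, the Gaussian overlap is achievable in the spiked covariance model under arbitrary dependence, provided the marginals have $2+\delta$ moments and the norm concentrates. We also show that ordinary PCA loses a factor of at least four in sample size over $\mathcal P_n$, and that the moment condition cannot be removed.

**Notations.** We write $|u|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $u^*$ for the transpose, $\preceq$ for the positive semidefinite order, and $[n]=\{1,\dots,n\}$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$, uniformly over the laws under consideration. Constants $C$ never depend on $n$, on the dimension, or on the particular law.

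## 2. The Main Theorem

Let $x_1,\dots,x_n$ be independent copies of $x$. The law and the dimension may depend on $n$. Let $\lambda$ be the largest eigenvalue of $\Sigma=\mathbf E[xx^*]$, with unit eigenvector $v$. We fix $L\ge1$ and $\delta\in(0,2]$, and assume:

1. $|x|^2\le Ln$ almost surely, and $\lambda\ge1/L$.
2. $\mathbf E|\langle x,u\rangle|^{2+\delta}\le L$ for every unit vector $u$.

In particular $\|\Sigma\|\le L$. The sampling noise enters through the linear map
$$\mathcal K(Z)=\frac1n\,\mathbf E\big[(x^*Zx)\,xx^*\big].$$

**Definition 2.** A **certificate of level $\rho\in(0,1]$** is a matrix $Z$ that commutes with $\Sigma$ and satisfies $0\preceq Z\preceq LI$ and
$$(\lambda I-\Sigma)^2Z-\mathcal K(Z)\ \succeq\ I-\rho^{-1}vv^*.\tag{2}$$

Our estimator is Algorithm 1, described in Section 4. Its only inputs are the samples and an integer $K$.

**Theorem 3 (Main Theorem).** *Fix $L,\delta,\rho$ and $K$. If Hypotheses 1 and 2 hold and a certificate of level $\rho$ exists, then w.h.p. the unit vector $\hat v$ returned by Algorithm 1 satisfies*
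$$\langle\hat v,v\rangle^2\ \ge\ \rho\,\big(1-7L^5K^{-1/4}\big).$$

On $v^\perp$, inequality (2) asks that the squared eigengap exceed the noise; this gives the threshold. Along $v$, it measures the noise that the signal itself creates; this gives the overlap. The algorithm never sees $Z$, so it benefits from the best certificate.

**Remark 4 (On the hypotheses).** We do not assume isotropy, an additive signal-plus-noise structure, or concentration of quadratic forms. Hypothesis 2 is an absolute bound, which for bounded $\|\Sigma\|$ is weaker than the usual $L_{2+\delta}$–$L_2$ norm equivalence. The dimension plays no role, and the algorithm uses only inner products between samples.

The proof of Theorem 3 occupies Appendices A to C.

## 3. The minimax overlap

The statements in this section are proved in Appendix D.

### 3.1 The exact value

**Theorem 5.** *Let $L\ge\max\{\gamma,\,3(2+\beta)^2\}$. Then*
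$$\lim_{n\to\infty}\ \sup_{\hat v}\ \inf_{P\in\mathcal P_n}\mathbf E_P\langle\hat v,v\rangle^2=\rho(\beta,\gamma),$$
*where the supremum runs over all unit-vector estimators based on $n$ samples. For every $\varepsilon>0$ there is a constant $K$ for which Algorithm 1 comes within $\varepsilon$ of this limit. The same holds if (b) is replaced by $|x|^2\le\gamma n$.*

The limit depends on neither $\delta$ nor $L$. In the notation of the abstract, the critical sample size is $R^2\lambda_2/\Delta^2$, with constant exactly one.

### 3.2 Spiked covariance with dependent coordinates

**Corollary 6.** *Let $\Sigma=I_d+\beta vv^*$, with $d/n\to\gamma>0$ and $\beta>\sqrt\gamma$. Suppose that Hypothesis 2 holds and that $|x|^2/d\to1$ in probability. Replace by $0$ every sample with $|x_i|^2>2d$. Then for every $\varepsilon>0$ there is a constant $K$ such that Algorithm 1 achieves $\langle\hat v,v\rangle^2\ge\rho(\beta,\gamma)-\varepsilon$ with probability tending to $1$.*

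Some condition on the norm is needed. Multiplying a Gaussian sample by $\sqrt2$ or by $0$, with equal probabilities, preserves $\Sigma$ and destroys half of the data.

### 3.3 Two explicit examples

The first example shows that a new estimator is needed.

**Proposition 7.** *Let $\beta<2\sqrt\gamma$, and let $L$ be large enough in terms of $\beta$ and $\gamma$. There are laws in $\mathcal P_n$ for which, with probability tending to $1$, the top eigenvector of $\frac1n\sum_ix_ix_i^*$ is orthogonal to $v$. This remains true after deleting any $o(n)$ samples.*

Thus PCA can fail whenever $n<4R^2\lambda_2/\Delta^2$. All samples in the example have asymptotically equal norms, so normalizing them does not help.

The second example shows that the moment condition is needed.

**Proposition 8.** *If the bound on $\mathbf E|\langle x,u\rangle|^{2+\delta}$ is removed from Definition 1, and $L\ge\gamma$, then the minimax overlap tends to $0$ for all $\beta,\gamma>0$.*

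## 4. Reweighted PCA

### 4.1 Algorithm

> **Algorithm 1.** *Data:* $x_1,\dots,x_n$ and an integer $K$.
>
> 1. Let $m=\lfloor n/\log n\rfloor$. Set aside $K-1$ disjoint batches of $m$ samples, with empirical second moment matrices $\hat\Sigma_1,\dots,\hat\Sigma_{K-1}$. Let $A_0$ be the set of remaining indices.
> 2. For each $\omega$ in the grid $\Omega=\{(1+1/K)^j: j\in\mathbb Z,\ |j|\le K^2\}$, do the following.
>    - *Weights.* With the empty product equal to $I$, put
>    $$\hat H=\sum_{k=0}^{K-1}\omega^{-k-1}\,\hat\Sigma_1\cdots\hat\Sigma_k,\qquad \hat w_i=\frac1{1+(x_i^*\hat Hx_i/n)_+},\qquad \hat S^A=\frac1n\sum_{i\in A}\hat w_ix_ix_i^*.$$
>    - *Deletions.* For $j=0,\dots,m-1$, compute the top eigenvalue $\mu_j$ of $\hat S^{A_j}$ and a unit eigenvector $u_j$. Form $A_{j+1}$ by deleting one index $i\in A_j$, drawn with probability $\hat w_i\langle x_i,u_j\rangle^2/(n\mu_j)$. If $\mu_j=0$, delete nothing.
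>    - *Test.* Draw $J$ uniformly from $\{0,\dots,m-1\}$. Accept $\omega$ if $\mu_J\ge\omega-K^{-1/2}$.
> 3. Return the vector $u_J$ associated with the largest accepted $\omega$.

The smallest grid point is always accepted. The cost is dominated by forming the Gram matrix and solving $O(K^2n)$ eigenvalue problems of size at most $n$.

### 4.2 Choice of the weights

This subsection is heuristic and is not used in the proofs. Let $G$ be the resolvent at $\omega$ of a weighted sample covariance matrix. By the Sherman–Morrison formula, adding a sample $x$ with weight $w$ changes $G$ by
$$\frac{w}{1-w\,x^*Gx/n}\cdot\frac{Gxx^*G}{n}.$$
The denominator comes from the interaction of the sample with itself. It can differ between samples of equal norm, which is why PCA fails in Proposition 7.

If $G$ behaves like $H=(\omega I-\Sigma)^{-1}$ in fixed directions, then the weight $w=(1+x^*Hx/n)^{-1}$ makes the first factor equal to $1$ for every sample. Powers of a single empirical covariance matrix cannot be used to estimate $x^*Hx$, because they contain the same self-interactions. Non-symmetric products of independent batches contain none.

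Several ingredients have precedents. Corrections of a similar kind appear in the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014) and in spectral methods for known variance profiles (Mergny, Ko and Krzakala, 2024). Hong et al. (2023) optimize sample weights for heteroscedastic noise. Estimating powers of $\Sigma$ by ordered products of distinct samples is due to Kong and Valiant (2017), and Chen, Cheng and Fan (2021) use asymmetry to remove spectral bias. The random deletion rule is that of Xu, Caramanis and Mannor (2013).

## 5. Conclusion and future prospects

The Gaussian formula (1) is the exact limit of what can be guaranteed for the leading principal component over $\mathcal P_n$, and it can be approached efficiently. Our result is asymptotic, and its dependence on $K$ is poor; we make no claim about moderate sample sizes.

Natural next steps are principal subspaces of higher rank and adversarial contamination. We also leave open whether the moment condition can be dropped when a spike with a uniformly random direction is added to isotropic noise of constant norm. Proposition 8 does not cover that model.

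## Appendix A. The structure of the proof of Theorem 3

We state three propositions and deduce Theorem 3 from them. They are proved in Appendices B and C.

### A.1 Preliminaries and notation

Put $p=1+\delta/2\in(1,2]$. We use Azuma's inequality and the following consequence of the Burkholder–Davis–Gundy inequality: a martingale with $W_0=0$ satisfies
$$\mathbf E\max_t|W_t|^p\le C_p\sum_t\mathbf E|W_t-W_{t-1}|^p.\tag{3}$$

A set $T\subseteq[n]$, determined by the samples, is **almost full** if $\mathbf E|[n]\setminus T|\le Cn^{1-\delta/12}$. The intersection of two almost full sets is almost full.

For a deterministic matrix $H\succ0$, a set $A\subseteq[n]$ and $0\le t\le n$, define
$$w(x)=\frac1{1+x^*Hx/n},\qquad S_t^A=\frac1n\sum_{i\in A,\ i\le t}w(x_i)\,x_ix_i^*,\qquad B_t=H^{-1}+\frac tn\Sigma.$$
We call $B_t$ the barrier.

### A.2 Two barrier inequalities

Both propositions assume Hypotheses 1 and 2, and $M^{-1}I\preceq H\preceq MI$ for a constant $M$.

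**Proposition 9 (upper inequality).** *For every fixed $\varepsilon>0$ there is an almost full set $T$ such that $S_t^T\preceq B_t+\varepsilon I$ for all $0\le t\le n$.*

Call a set $A$ **regular** if $S_t^A\preceq B_t-M^{-1}I$ for all $0\le t\le n$.

**Proposition 10 (lower inequality).** *For every fixed $\varepsilon>0$ there is $\eta=\eta(\varepsilon,M,L,\delta)>0$ such that, w.h.p., every regular set $A$ with $|A|\ge(1-\eta)n$ satisfies*
$$v^*(B_n-S_n^A)^{-1}v\ \ge\ v^*Hv-\varepsilon.$$

For a grid point $\omega\ge\lambda$, we use these propositions with
$$H=h(\Sigma),\qquad h(\sigma)=\sum_{k=0}^{K-1}\frac{\sigma^k}{\omega^{k+1}},\qquad h_1=h(\lambda).$$
On $[0,\lambda]$ we have $1/\omega\le h\le K/\omega$. Hence $M_0^{-1}I\preceq H\preceq M_0I$, with $M_0=\max\{e^K,KL\}$.

For $y=\sigma/\omega\in[0,1]$,
$$\frac1{h(\sigma)}+\sigma-\omega=\frac{\omega y^K}{1+y+\dots+y^{K-1}}\in\Big[0,\frac\sigma K\Big].$$
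The final barrier is therefore nearly scalar:
$$\omega I\preceq B_n\preceq(\omega+L/K)I.\tag{4}$$

**Proposition 11 (weights).** *For every grid point $\omega\ge\lambda$ and every fixed $\varepsilon>0$, there is an almost full set $T$ such that $(1+\varepsilon)^{-1}\le\hat w_i/w(x_i)\le1+\varepsilon$ for all $i\in T\cap A_0$.*

### A.3 A certificate lowers the barrier

**Lemma 12.** *Assume the hypotheses of Theorem 3. Fix a grid point $\omega\ge\lambda$, constants $s,r\in[0,1/(4L^2)]$, and $\varepsilon>0$. For $n$ large there is an almost full set $T$ such that, for all $t$,*
$$S_t^T\preceq B_t-s\big(I-\rho^{-1}vv^*\big)-\frac{r}{h_1(h_1+r)}\,vv^*+\big(3L^5s(s+r)+\varepsilon\big)I.$$

*Proof.* The eigenvalue $\lambda$ is simple, because a $\lambda$-eigenvector orthogonal to $v$ would violate (2). So $\Sigma$, $H$, $Z$ and $vv^*$ have a common orthonormal eigenbasis.

Let $Y=sZ+rvv^*$, so that $L\|Y\|\le L^2(s+r)\le1/2$. Define
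$$a(x)=(1-x^*Yx/n)^{-1}\in[1,2],\qquad x'=\sqrt{a(x)}\,x.$$
The vector $x'$ satisfies Hypotheses 1 and 2 with constant $4L$. Moreover,
$$\frac{x'x'^*}{1+x'^*(H+Y)x'/n}=w(x)\,xx^*,\qquad \mathbf E[x'x'^*]\preceq\Sigma+(1+2L\|Y\|)\,\mathcal K(Y).$$
Applying Proposition 9 to $x'$ and $H+Y$ gives an almost full set $T$ with
$$S_t^T\preceq(H+Y)^{-1}+\frac tn\Sigma+(1+2L\|Y\|)\,\mathcal K(Y)+\frac\varepsilon2I.\tag{5}$$

We first bound the noise term. We have $\|\mathcal K(Z)\|\le L^3$, and by Cauchy–Schwarz,
$$\|\mathcal K(vv^*)\|\le\frac1n\sup_{|u|=1}\mathbf E\langle x,u\rangle^4\le\frac{L(Ln)^{1-\delta/2}}n\longrightarrow0.$$
So the third term of (5) is at most $s\mathcal K(Z)+(2L^5s(s+r)+o(1))I$.

We next bound $H^{-1}-(H+Y)^{-1}$ from below. Take a common eigenvector orthogonal to $v$, with eigenvalues $\sigma$ for $\Sigma$, $z$ for $Z$, and $h=h(\sigma)$ for $H$. By (4), $1/h\ge\lambda-\sigma$. Therefore
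$$\frac1h-\frac1{h+sz}=\frac{sz}{h(h+sz)}\ge\frac{sz(\lambda-\sigma)^2}{1+sz(\lambda-\sigma)}\ge sz(\lambda-\sigma)^2-L^5s^2.$$
On $v$, the corresponding difference is at least $r/(h_1(h_1+r))$, while $(\lambda I-\Sigma)^2Z$ vanishes. Hence
$$(H+Y)^{-1}\preceq H^{-1}-s(\lambda I-\Sigma)^2Z-\frac r{h_1(h_1+r)}vv^*+L^5s^2I.$$
Insert both bounds in (5) and use (2). ∎

### A.4 Deletions remove the exceptional samples

**Lemma 13.** *Fix $\omega\in\Omega$ and an almost full set $T$. Then $|A_J\cap T|/n\to1$ in probability, and*
$$u_J^*\,\hat S^{A_J\cap T}\,u_J=(1-\pi)\mu_J$$
*for a random variable $\pi\in[0,1]$ with $\mathbf E\pi\to0$.*

*Proof.* The first claim follows from $|A_J|\ge n-Km$.

Let $\pi_j$ be the probability, given the samples and the earlier deletions, that step $j$ deletes an index outside $T$. The deletion rule gives $u_j^*\hat S^{A_j\cap T}u_j=(1-\pi_j)\mu_j$. No index is deleted twice, so $\sum_{j<m}\mathbf E\pi_j\le\mathbf E|[n]\setminus T|$. Thus $\mathbf E\pi_J\le Cn^{1-\delta/12}/m\to0$. ∎

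### A.5 From the barriers to the Main Theorem

We may assume $K^{1/4}>7L^5$, since otherwise there is nothing to prove.

**Step 1: some grid point $\omega_0\ge\lambda$ is accepted.** Since $1/L\le\lambda\le L$, the grid contains a point $\omega_0\in[\lambda,(1+1/K)\lambda)$. It satisfies $\omega_0\le2L$ and
$$h_1\ge\frac K{\omega_0}(1+1/K)^{-K}\ge\frac K{2eL}.$$

Apply Lemma 12 with $r=\sqrt s$ and $\varepsilon=s/4$. Choose the constant $s>0$ so small that the lemma applies and
$$\frac r{M_0(M_0+r)}\ge\frac s\rho,\qquad 3L^5(s+r)\le\frac14.$$
This gives an almost full set $T$ with $S_t^T\preceq B_t-(s/2)I$ for all $t$. Every subset of $T$ is then regular, with $M=\max\{M_0,2/s\}$. Shrink $T$ so that Proposition 11 also holds on it, with accuracy $1/K$.

Let $A=A_J\cap T$. Use Lemma 13, and Proposition 10 with accuracy $1/(2M_0)\le h_1/2$. We obtain, w.h.p.,
$$v^*(B_n-S_n^A)^{-1}v\ge h_1/2.$$
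The smallest eigenvalue of $B_n-S_n^A$ is thus at most $2/h_1\le11L/K$. By (4), $\|S_n^A\|\ge\omega_0-11L/K$. Consequently
$$\mu_J\ge\|\hat S^A\|\ge\frac{\omega_0-11L/K}{1+1/K}\ge\omega_0-\frac{13L}K\ge\omega_0-K^{-1/2},$$
and $\omega_0$ is accepted.

**Step 2: every accepted grid point $\omega\ge\lambda$ gives a good vector.** Fix a grid point $\omega\ge\lambda$, and write $q=\langle u_J,v\rangle^2$. Apply Lemma 12 with $s=K^{-1/4}$, $r=0$ and $\varepsilon=1/K$. Together with (4), it gives an almost full set $T$ such that
$$u_J^*S_n^Tu_J\le\omega+\frac{L+1}K-s\Big(1-\frac q\rho\Big)+3L^5s^2.\tag{6}$$

Shrink $T$ so that Proposition 11 holds on it with accuracy $\varepsilon'$. By Lemma 13,
$$(1-\pi)\mu_J\le(1+\varepsilon')\,u_J^*S_n^Tu_J.$$
The right side of (6) is bounded independently of $n$. So for a small enough constant $\varepsilon'$, w.h.p. $\mu_J\le u_J^*S_n^Tu_J+1/K$. On this event, acceptance of $\omega$ implies
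$$K^{-1/4}\Big(1-\frac q\rho\Big)\le K^{-1/2}+\frac{L+2}K+3L^5K^{-1/2}\le7L^5K^{-1/2}.$$

The grid has a constant number of points, so this holds w.h.p. for all grid points $\omega\ge\lambda$ at once. By Step 1, the largest accepted point is one of them. This proves Theorem 3. ∎

## Appendix B. Proof of the barrier inequalities

Adding rank-one terms while moving a barrier is the method of Batson, Spielman and Srivastava (2012). It was applied to random samples by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018), and to online sampling by Cohen, Musco and Pachocki (2016). The form of Proposition 9 parallels Lehner's (1999) variational formula for norms of free operators.

Here the barrier is a matrix, and we track the resolvent in one fixed direction at a time. Its concentration comes from the *past* samples. This is why quadratic forms of the new sample need not concentrate.

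### B.1 Proof of Proposition 9

**The process.** We may assume $\varepsilon<1$. Put $D=\Sigma+\varepsilon I$ and $R_0=H$. For $t\ge1$, define
$$G_t=(R_{t-1}^{-1}+D/n)^{-1},\qquad \chi_t=\mathbf 1\{|G_tx_t|^2\le n^{4/3}\},\qquad R_t=G_t+\frac{\chi_t}nG_tx_tx_t^*G_t.$$
These matrices are positive definite and, for each $n$, bounded. We have $G_t\preceq R_{t-1}$, and both matrices depend only on $x_1,\dots,x_{t-1}$. By the Sherman–Morrison formula,
$$0\prec R_t^{-1}=H^{-1}+\frac tnD-\frac1n\sum_{i\le t}\frac{\chi_i\,x_ix_i^*}{1+x_i^*G_ix_i/n}.$$

Let
$$T=\{i:\ \chi_i=1\ \text{ and }\ x_i^*G_ix_i\le x_i^*Hx_i+\varepsilon n\}.$$
For $i\in T$, the weight of $x_ix_i^*$ in the sum above is at least $w(x_i)/(1+\varepsilon)$. Hence
$$S_t^T\preceq(1+\varepsilon)(B_t+\varepsilon I)\preceq B_t+(M+L+2)\varepsilon I.$$
After renaming $\varepsilon$, it remains to show that $T$ is almost full.

**The drift.** Let $E=G_t^{1/2}DG_t^{1/2}/n$. Then $0\preceq E\prec I$ and $R_{t-1}=G_t^{1/2}(I-E)^{-1}G_t^{1/2}$. Since $(I-E)^{-1}\succeq I+E$, we get $R_{t-1}\succeq G_t+G_tDG_t/n$. Therefore
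$$R_t-R_{t-1}\preceq\frac1nG_t(x_tx_t^*-\Sigma)G_t-\frac\varepsilon nG_t^2.\tag{7}$$
Sum over $t$, take expectations, and use $R_n\succ0$:
$$\frac1n\sum_{t=1}^n\mathbf E[G_t^2]\preceq\frac H\varepsilon.\tag{8}$$
Since $\operatorname{tr}\Sigma\le Ln$, Markov's inequality gives
$$\sum_t\mathbf P(\chi_t=0)\le n^{-4/3}\sum_t\mathbf E\operatorname{tr}(G_t^2\Sigma)\le\frac{ML}\varepsilon\,n^{2/3}.\tag{9}$$

**A fixed direction.** Fix a unit vector $u$. Put $b_t=G_tu$ and
$$V=\frac1n\sum_{t=1}^n\big(|b_t|^2+\langle x_t,b_t\rangle^2\big).$$
By (8), $\mathbf EV\le C$. We now show that no single $|b_t|^2$ is likely to be of order $n$.

The definition of $\chi_t$ gives $|R_tu-b_t|\le n^{-1/3}|\langle x_t,b_t\rangle|$. Also,
$$D^{1/2}b_{t+1}=\big(I+D^{1/2}R_tD^{1/2}/n\big)^{-1}D^{1/2}R_tu,$$
and the inverse on the right has norm at most $1$. So $f_t=|D^{1/2}b_t|$ satisfies $f_{t+1}\le f_t+Cn^{-1/3}|\langle x_t,b_t\rangle|$. Squaring,
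$$f_{t+1}^2\le f_t^2+Cn^{-1/3}\big(|b_t|^2+\langle x_t,b_t\rangle^2\big).$$
We have $f_1\le C$ and $\varepsilon|b_t|^2\le f_t^2$. Summing gives $\max_t|b_t|^2\le C(1+n^{2/3}V)$, and so
$$\mathbf P\big(\max_t|b_t|^2>n^{5/6}\big)\le Cn^{-1/6}.\tag{10}$$

Consider the martingale
$$W_t=\frac1n\sum_{i\le t}\mathbf 1\{|b_i|^2\le n^{5/6}\}\big(\langle x_i,b_i\rangle^2-b_i^*\Sigma b_i\big).$$
By (3) and Hypothesis 2,
$$\mathbf E\max_t|W_t|^p\le Cn^{-p}\,n^{5(p-1)/6}\sum_i\mathbf E|b_i|^2\le Cn^{-(p-1)/6}=Cn^{-\delta/12}.$$
Outside the event in (10), inequality (7) gives $u^*R_tu\le u^*Hu+W_t$. Hence, for every $t$ and every fixed unit vector $u$,
$$\mathbf P\big(u^*R_tu>u^*Hu+\varepsilon/L\big)\le Cn^{-\delta/12}.\tag{11}$$

**Conclusion.** The sample $x_t$ is independent of $R_{t-1}$. Condition on $x_t\ne0$, and apply (11) at time $t-1$ with $u=x_t/|x_t|$. Since $G_t\preceq R_{t-1}$ and $|x_t|^2\le Ln$,
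$$\mathbf P\big(x_t^*G_tx_t>x_t^*Hx_t+\varepsilon n\big)\le Cn^{-\delta/12}.$$
Together with (9), this shows that $T$ is almost full. ∎

### B.2 Proof of Proposition 10

We prove an exponentially small failure probability for each fixed set $A$, and then take a union bound.

**Constants.** Put
$$c_0=L^2M^2,\qquad \alpha=e^{-c_0}\min\{\varepsilon,1/L\},\qquad \varphi_t=\alpha(1+c_0/n)^t.$$
Then $\varphi_t\le\min\{\varepsilon,1/L\}$ for $t\le n$, and $\frac{c_0}n\sum_{i=1}^t\varphi_{i-1}=\varphi_t-\alpha$. Choose $\Lambda$ with $LM^{2+\delta}\Lambda^{-\delta/2}\le\alpha/8$. We require $LM^2\eta\le\alpha/8$, and take $n$ large.

**The process.** Fix a deterministic set $A$ with $|A|\ge(1-\eta)n$. Let $\tau$ be the first $t$ at which $S_t^A\preceq B_t-M^{-1}I$ fails, with $\tau=n+1$ if $A$ is regular. This is a stopping time, and $\tau\ge1$. For $t\le n$, define
$$R_t=(B_t-S_t^A)^{-1}\quad(t<\tau),\qquad G_t=(B_t-S_{t-1}^A)^{-1}\quad(1\le t\le\tau),$$
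and put $G_t=0$ for $t>\tau$. All these matrices have norm at most $M$, and $G_t$ depends only on $x_1,\dots,x_{t-1}$.

For $t\le\tau$, the resolvent identity $R_{t-1}-G_t=R_{t-1}\Sigma G_t/n$ gives
$$\|R_{t-1}-G_t\|\le\frac{LM^2}n,\qquad\Big\|R_{t-1}-G_t-\frac1nG_t\Sigma G_t\Big\|\le\frac{L^2M^3}{n^2}.\tag{12}$$
For $t<\tau$, we have $R_t=G_t$ if $t\notin A$. If $t\in A$, the Sherman–Morrison formula gives
$$R_t=G_t+\frac{\xi_t}nG_tx_tx_t^*G_t,\qquad \frac1{\xi_t}=1+\frac{x_t^*(H-G_t)x_t}n.\tag{13}$$
Here $\xi_t>0$, because $B_t-S_t^A$ is positive definite.

**A bounded martingale.** For a deterministic unit vector $u$, let $b_i=G_iu$ and $Y_i=\min\{\langle x_i,b_i\rangle^2,\Lambda\}$. Let $\bar Y_i$ be the expectation of $Y_i$ given $x_1,\dots,x_{i-1}$. By Hypothesis 2 and the choice of $\Lambda$,
$$b_i^*\Sigma b_i-\alpha/8\le\bar Y_i\le b_i^*\Sigma b_i\le LM^2.\tag{14}$$
The martingale
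$$W_t(u)=\frac1n\sum_{i\in A,\ i\le t}(1-L\varphi_{i-1})(Y_i-\bar Y_i)$$
has increments bounded by $\Lambda/n$. Azuma's inequality gives $\mathbf P(W_t(u)<-\alpha/4)\le e^{-cn}$, with $c=\alpha^2/(32\Lambda^2)$.

Let $U_t$ consist of $v$ and the vectors $x_j/|x_j|$ with $j>t$ and $x_j\ne0$. These vectors are independent of the function $W_t(\cdot)$. So, with probability at least $1-(n+1)^2e^{-cn}$,
$$W_t(u)\ge-\alpha/4\qquad\text{for all }t\le n\text{ and all }u\in U_t.\tag{15}$$

**Induction.** On the event (15), we claim that for all $t<\tau$ and all $u\in U_t$,
$$u^*R_tu\ge u^*Hu-\varphi_t+\alpha/4.\tag{16}$$
This holds at $t=0$, since $R_0=H$. Let $t<\tau$, and suppose that (16) holds at all earlier times.

For $i\le t$, apply (16) at time $i-1$ in the direction of $x_i$. With the first bound in (12), this yields
$$x_i^*(H-G_i)x_i\le\varphi_{i-1}|x_i|^2\le Ln\varphi_{i-1}.$$
Thus $\xi_i\ge1-L\varphi_{i-1}\ge0$ for every $i\in A$ with $i\le t$. For $u\in U_t$, relations (12) to (15) now give
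$$\begin{aligned}
u^*R_tu-u^*Hu&\ge\frac1n\sum_{i\le t}\Big[\mathbf 1_{i\in A}(1-L\varphi_{i-1})Y_i-b_i^*\Sigma b_i\Big]-\frac{L^2M^3}n\\
&\ge W_t(u)-\frac\alpha8-LM^2\eta-\frac{c_0}n\sum_{i\le t}\varphi_{i-1}-\frac{L^2M^3}n\\
&\ge-\frac\alpha4-\frac\alpha8-\frac\alpha8-(\varphi_t-\alpha)-\frac\alpha4\\
&=-\varphi_t+\frac\alpha4.
\end{aligned}$$
This proves (16). If $A$ is regular, taking $t=n$ and $u=v$ gives $v^*R_nv\ge v^*Hv-\varepsilon$.

**Union bound.** There are at most $\exp(n\eta\log(e/\eta))$ sets $A$ with $|A|\ge(1-\eta)n$. The constant $c$ does not depend on $\eta$, so we may decrease $\eta$ until $\eta\log(e/\eta)\le c/2$. The total failure probability is then at most $(n+1)^2e^{-cn/2}$. ∎

## Appendix C. Estimation of the weights

We prove Proposition 11. For deterministic vectors $a$ and $b$, Cauchy–Schwarz and Hypothesis 2 give $\mathbf E|\langle x,a\rangle\langle x,b\rangle|^p\le L|a|^p|b|^p$. By (3),
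$$\mathbf E\big|a^*(\hat\Sigma_j-\Sigma)b\big|\le Cm^{1/p-1}|a||b|\le Cm^{-\delta/4}|a||b|.$$
We also have
$$\mathbf E|\hat\Sigma_jb|^2\le|\Sigma b|^2+\frac1m\mathbf E\big[|x|^2\langle x,b\rangle^2\big]\le L^2\Big(1+\frac nm\Big)|b|^2\le C(\log n)\,|b|^2.$$

For a unit vector $u$ and $k<K$, write
$$u^*\big(\hat\Sigma_1\cdots\hat\Sigma_k-\Sigma^k\big)u=\sum_{j=1}^k(\Sigma^{j-1}u)^*(\hat\Sigma_j-\Sigma)\,\big(\hat\Sigma_{j+1}\cdots\hat\Sigma_ku\big).$$
In the $j$-th term, the vector on the right is independent of $\hat\Sigma_j$. The two bounds above therefore imply
$$\mathbf E|u^*(\hat H-H)u|\le C(\log n)^Kn^{-\delta/4}\le Cn^{-\delta/12}.$$

For $i\in A_0$, the sample $x_i$ is independent of $\hat H$, and $|x_i|^2\le Ln$. By Markov's inequality,
$$\mathbf P\big(|x_i^*(\hat H-H)x_i|>\varepsilon n\big)\le Cn^{-\delta/12}.$$
Let $T$ be the complement in $[n]$ of the set of indices $i\in A_0$ for which this event occurs. Then $T$ is almost full. For $i\in T\cap A_0$, the numbers $1/\hat w_i$ and $1/w(x_i)$ are both at least $1$ and differ by at most $\varepsilon$. This gives the claimed bounds on their ratio. ∎

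## Appendix D. Proofs for Section 3

### D.1 Proof of Theorem 5

**Achievability.** We may assume $\beta>\sqrt\gamma$. Take a law in $\mathcal P_n$, and put $b=\lambda-1\ge\beta$. By (b),
$$(\lambda I-\Sigma)^2-\mathcal K(I)\succeq(\lambda I-\Sigma)^2-\gamma\Sigma.$$
By (a), the right side is at least $b^2-\gamma$ on $v^\perp$, and it equals $-\gamma(1+b)$ on $v$. Moreover,
$$1-\frac1{\rho(b,\gamma)}=-\frac{\gamma(1+b)}{b^2-\gamma}.$$
Hence $Z=I/(b^2-\gamma)$ satisfies (2) at level $\rho(b,\gamma)$. It therefore also satisfies (2) at the lower level $\rho(\beta,\gamma)$. Apply Theorem 3 with $L$ replaced by $\max\{L,1/(\beta^2-\gamma)\}$, and take $K$ large.

**Impossibility.** Fix $0<\kappa<\min\{1,\gamma\}$ and put $d=\lfloor(\gamma-\kappa)n\rfloor$. Draw $v$ uniformly from the unit sphere. Given $v$, let $x\sim\mathcal N(0,I_d+(\beta+\kappa)vv^*)$.

The event $|x|^2>\gamma n$ has exponentially small probability. By symmetry, the truncated vector $x\mathbf 1\{|x|^2\le\gamma n\}$ has second moment matrix $\lambda'vv^*+\sigma'(I-vv^*)$, with $\sigma'\le1$ and $\lambda'\to1+\beta+\kappa$. Its marginals have fourth moment at most $3(2+\beta)^2$. So its law lies in $\mathcal P_n$ for $n$ large, and also in the subclass with $|x|^2\le\gamma n$. W.h.p. no sample is truncated, so it suffices to bound the Bayes overlap in the Gaussian model.

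Let $S$ be the sample covariance matrix, with eigenvalues $s_1\ge s_2\ge\cdots$. The posterior density of $v$ is proportional to $\exp(c\,v^*Sv)$ for some $c>0$. Work in an eigenbasis of $S$. By sign symmetry, the posterior mean of $vv^*$ is diagonal. Its first diagonal entry is the largest, as one sees by exchanging the coordinates $v_1$ and $v_j$ and using
$$(v_1^2-v_j^2)\Big(e^{c(s_1v_1^2+s_jv_j^2)}-e^{c(s_1v_j^2+s_jv_1^2)}\Big)\ge0.$$

The top eigenvector of $S$ thus maximizes the expected squared overlap. By the Gaussian limit recalled in (1), this maximum tends to $\rho(\beta+\kappa,\gamma-\kappa)$. Let $\kappa\to0$. ∎

### D.2 Proof of Corollary 6

If $f_n$ is uniformly bounded and $f_n(x)\to0$ in probability, then Hölder's inequality and Hypothesis 2 give $\|\mathbf E[f_n(x)xx^*]\|\to0$. Use primes for the truncated law. It follows that, in operator norm,
$$\Sigma'=\Sigma+o(1),\qquad\mathcal K'(I)=\gamma\Sigma'+o(1).$$
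Since $\Sigma$ has eigengap $\beta$, the top eigenvector $v'$ of $\Sigma'$ satisfies $\langle v',v\rangle^2\to1$.

Fix $0<\rho'<\rho(\beta,\gamma)$. Take $Z=cI$, with $c$ slightly larger than $1/(\beta^2-\gamma)$. The computation in D.1 shows that, for $n$ large, $Z$ satisfies (2) at level $\rho'$ for the truncated law. Apply Theorem 3, enlarging $L$ if necessary. ∎

### D.3 Proof of Proposition 7

Choose $\gamma'<\gamma$ with $\beta<2\sqrt{\gamma'}$, and put $d'=\lfloor\gamma'n/2\rfloor$. In the space $\mathbb Rv\oplus\mathbb R^{n^3}\oplus\mathbb R^{d'}$, let $x$ be of one of the following two types, each with probability $1/2$:

- $x=\sqrt{2(1+\beta)}\,\zeta v+\sqrt{\gamma'n}\,\zeta'e_j$, where the signs $\zeta,\zeta'$ and the index $j\in[n^3]$ are uniform and independent;
- $x=\sqrt2\,z$, where $z$ is uniform on $\{\pm1\}^{d'}$.

On the three summands, $\Sigma$ equals $1+\beta$, $\gamma'/(2n^2)$ and $1$ respectively. For $n$ large, $|x|^2\le\gamma n$, and the marginals have fourth moments bounded in terms of $\beta$ and $\gamma$. So the law lies in $\mathcal P_n$.

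The sample covariance matrix is block diagonal, with one block for each type. W.h.p. the sampled indices $j$ are distinct. The Gram matrix of the first type, divided by $n$, is then $\gamma'I$ plus a rank-one matrix. Its top eigenvalue tends to $1+\beta+\gamma'$.

The spectral distribution of the second block tends to the Marchenko–Pastur law, whose right edge is
$$1+2\sqrt{\gamma'}+\gamma'>1+\beta+\gamma'.$$
So at least $cn$ of its eigenvalues exceed the top eigenvalue of the first block by a fixed margin, for some $c>0$. Deleting $o(n)$ samples cannot increase the first block, and it changes the second by a matrix of rank $o(n)$. The top eigenvector therefore stays in $\mathbb R^{d'}$, which is orthogonal to $v$. ∎

### D.4 Proof of Proposition 8

Let $d=\lfloor\gamma n-\beta\rfloor$, and draw $j_*$ uniformly from $[d]$. Let $x=\sqrt{d+\beta}\,e_j$ with probability $(1+\beta\mathbf 1_{j=j_*})/(d+\beta)$. Then $|x|^2\le\gamma n$ and $\Sigma=I+\beta e_{j_*}e_{j_*}^*$.

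Let $N_j$ be the number of samples along $e_j$. The posterior probability that $j_*=j$ is proportional to $(1+\beta)^{N_j}$. The best posterior overlap is the largest of these probabilities, which is at most
$$\frac1d\Big(\sum_{j=1}^d(1+\beta)^{2N_j}\Big)^{1/2}.$$
Given $j_*$, each $N_j$ is binomial with bounded mean, so $\mathbf E(1+\beta)^{2N_j}\le C$. By Jensen's inequality, the Bayes overlap is at most $Cd^{-1/2}$, which tends to $0$. ∎
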